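\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{Thm}{Theorem}
\newtheorem{Propn}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cl}{\mathcal}
\newcommand{\im}{{\sf i}}
\newcommand{\one}{\mathbf 1}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\myp}[1]{\medskip\noindent\textbf{#1} }
\DeclareMathOperator{\sign}{sign}

\title{How Much Dithering Does a 1-bit Radar Need?\\ The Optimal Error at Every Dithering and Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-bit quantization creates ghost targets in a radar. Dithering suppresses them, and experiments suggest that a partial dithering can work better than the full one required by the theory. We determine, up to logarithmic factors, the best possible reconstruction error for every dithering level $\alpha\ge0$ and every noise level $\sigma\geq0$. Consider a unit-norm scene of $K$ targets at random ranges among $N$ bins, and let $\rho$ be its norm once the strongest target is removed. For $M\le N^\gamma$ samples, where $\gamma$ is a small absolute constant, and for $\alpha,\sigma\le1$, the minimax error is
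\[
\min\Big\{\rho,\ \frac{K/M+\sqrt{\sigma K/M}}{\rho+\alpha+\sigma}\Big\}
\]
whenever $\rho$ exceeds the numerator. A similar formula holds for larger $\alpha$ and $\sigma$. Hence weak targets, dithering and noise are equally effective against ghosts, and the best dithering gains at most a factor $1/(\rho+\sigma)$. The upper bound holds for any dynamic range and is reached in polynomial time, by a back projection followed by an arithmetic sieve. The lower bound holds for all decoders.
\end{abstract}

\section{Introduction}

One-bit compressive sensing estimates a $K$-sparse vector from the signs of $M$ linear measurements \cite{BB}. For Gaussian measurements the optimal error is about $K/M$ \cite{JLBB}, and efficient algorithms reach it \cite{MM,CY}. Results for structured measurements rely on extra ingredients, such as a Gaussian convolution \cite{DJR}, noise shaping \cite{HS}, or a dithering that covers the whole dynamic range of the signal \cite{XJ}.

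A frequency modulated continuous wave (FMCW) radar takes Fourier measurements. Their signs contain intermodulation products, which look like targets \cite{Jones,Jin}. Feuillen, Xu, Vandendorpe and Jacques \cite{FXVJ} proved that, with a full uniform dithering, projected back projection (PBP) has error about $\sqrt{K/M}$. Two of their experimental findings lie outside this theory. Without dithering, the weaker of two targets was lost (see also \cite{FXLVJ,MFVJ}). On a real and therefore noisy sensor, the best result came from a dithering scaled by $0.55$. The trade-off between thresholds and noise has been studied for a scalar parameter \cite{PWO}. For a radar scene, we know of no published error bound covering partial dithering, nor of one that separates the limits of PBP from the limits of the data.

In this article, we find the optimal error as a function of the dithering, the noise and the imbalance of the scene. First, we quantify how much weaker a ghost is than each target that produces it. Only one family of ghosts, the \emph{images} of a weak target created by the strongest one, can be almost as strong as a target. Second, we construct a polynomial-time decoder that recognizes ghosts by a reflection symmetry of the spectrum. Its analysis rests on the fact that a target and its images receive nearly the same sampling noise. Third, we show that the remaining confusion between targets and images affects every decoder, which gives a matching lower bound.

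Several ingredients come from earlier work. Back projecting a residual of signs is the basic step of binary iterative hard thresholding \cite{JLBB}. Images are classical in the study of hard limiters \cite{Jones}, and their symmetries are implicit in the Bessel expansions of \cite{Jin}. The first bound in \eqref{eq:basic} is the analogue of a standard inequality for monotone Boolean functions \cite{OD}. Prop.~\ref{prop:inv} is an analogue of the Chow parameters problem \cite{Chow,OS}.

Sec.~\ref{sec:model} recalls the radar model, and Sec.~\ref{sec:main} states the results. Ghosts are studied in Sec.~\ref{sec:ghost}. The upper and lower bounds are proved in Secs.~\ref{sec:alg} and~\ref{sec:lower}, with three auxiliary proofs in the appendices.

\myp{Notations:} We write $\im=\sqrt{-1}$, $[K]=\{1,\dots,K\}$, $\Z_N=\Z/N\Z$, $\mathbb T=\mathbb R/2\pi\Z$ and $L=\ln N$. The canonical basis of $\Z^K$ is $(e_k)$, $\|\cdot\|$ is the $\ell_2$-norm, and $\sign0=1$. The absolute constants $C,c>0$ may change from line to line, and $N$ is always larger than a suitable absolute constant. An event is \emph{negligible} if its probability is at most $e^{-cL^2}$.

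\section{Radar System Model}\label{sec:model}

\myp{Received signal:} After demodulation, an antenna observes entries of $\Phi x$, where $\Phi_{tn}=e^{2\pi\im tn/N}$ for $t,n\in\Z_N$, and $x\in\mathbb C^N$ is the range profile \cite{FXVJ}. A second antenna sees the same ranges and moduli. The phase differences between the two profiles give the angles of the targets.

\myp{Scene:} We take $x=\sum_{k=1}^Kb_k\delta_{n_k}$. The nonzero amplitudes $b_k\in\mathbb C$ are arbitrary, with $\|b\|=1$ and $|b_1|=\max_k|b_k|$. We set
\[
\rho=(1-|b_1|^2)^{1/2},
\]
which is small when one target dominates. The ranges $\mathbf n=(n_1,\dots,n_K)$ are independent and uniform in $\Z_N$. Some such assumption is needed when there is no dithering, since $\delta_n$ and $\delta_n+\frac13(\delta_{n-1}+\delta_{n+1})$ produce the same signs at all times.

\section{Quantizing Radar Observations with Partial Dithering}\label{sec:main}

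Let $Q(u)=\frac\pi4(\sign\Re u+\im\sign\Im u)$. The observations are
\begin{equation}\label{eq:model}
z_m=Q\big((\Phi x)_{t_m}+\alpha\xi_m+\sigma w_m\big),\qquad m\in[M].
\end{equation}
The time $t_m$ is uniform in $\Z_N$, the dithering $\xi_m$ is uniform on a centered axis-parallel square, and the noise $w_m$ is circular Gaussian, with $\E|\xi_m|^2=\E|w_m|^2=1$. All these variables and the ranges are independent. A decoder knows $K,\alpha,\sigma$ and the triples $(t_m,\xi_m,z_m)$. Define
\begin{equation}\label{eq:param}
\Lambda=\sqrt{1+\alpha^2+\sigma^2},\qquad
\kappa=\frac{\sqrt{\rho^2+\alpha^2+\sigma^2}}{\Lambda},\qquad
\varepsilon=\frac{\Lambda K}{M}+\sqrt{\frac{\sigma\Lambda K}{M}}.
\end{equation}

\begin{Thm}\label{thm:up}
There are an absolute constant $\gamma>0$ and a decoder running in time polynomial in $N$ with the following property. Let $2\le K\le M\le N^\gamma$, let $\alpha,\sigma\ge0$, and fix any amplitudes $b$. With probability at least $1-N^{-\gamma}$, the decoder returns a list $S$ of at most $K$ ranges, a phase for each of them, and a vector $\hat x$ supported in $S$, such that
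\[
\|\hat x-x\|\le L^{40}\big(\varepsilon+\min\{\rho,\varepsilon/\kappa\}\big).
\]
If $\rho\ge L^{40}\varepsilon$, then on the same event every target with $|b_k|\ge L^{40}\varepsilon/(\kappa\sqrt K)$ has $n_k\in S$, and its phase is estimated within $L^{40}\varepsilon/(\sqrt K|b_k|)$.
\end{Thm}

\begin{Thm}\label{thm:low}
Let $3\le K\le M\le N$, $K^2\le cN$, $0<\rho\le\frac12$ and $\alpha,\sigma\ge0$. There are moduli $|b_k|$ with this value of $\rho$ such that, for independent uniform phases, every decoder satisfies
\[
\|\hat x-x\|\ge L^{-12}\min\{\rho,\varepsilon/\kappa\}
\]
with probability at least $\frac13$. This holds for any sampling times chosen independently of the scene, the dithering and the noise.
\end{Thm}

Since $\kappa\le1$, the minimax error is $\min\{\rho,\varepsilon/\kappa\}$, up to powers of $L$, whenever both theorems apply and $\rho\ge\varepsilon$. The value $\rho$ is the error made by ignoring all targets but the strongest. The following consequences are also meant up to powers of $L$.

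\myp{A. The amount of dithering:} Let $\sigma\le1$. As $\alpha$ grows, $\varepsilon/\kappa$ is constant until $\alpha\approx\rho+\sigma$, decreases like $1/\alpha$ until $\alpha\approx1$, and then increases. The total gain is $1/(\rho+\sigma)$. If $\rho+\sigma\gtrsim1$, no dithering level improves the order of the error. This agrees qualitatively with the experiment in \cite{FXVJ}, although it cannot predict the constant $0.55$.

\myp{B. No dithering and no noise:} The error is $\min\{\rho,K/(\rho M)\}$, against $K/M$ for $\alpha=1$. The worst scenes have $\rho\approx\sqrt{K/M}$. For two targets, the weaker one can be located when $\rho^2M\gg1$ and cannot when $\rho^2M\ll1$ (see the end of Sec.~\ref{sec:lower}).

\myp{C. Noise can help:} For $\alpha=0$ and $K/M\le\sigma\le1$, we have $\varepsilon/\kappa\approx\sqrt{\sigma K/M}/(\rho+\sigma)$. This increases until $\sigma\approx\rho$ and then decreases.

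\myp{D. 2D localization:} By a union bound, Thm.~\ref{thm:up} applies to two antennas at once, even if they share their sampling times and dithering. It then gives the exact range of each sufficiently strong target, and the phase difference that encodes its angle within twice the stated error.

\section{Ghost Targets in Quantized Radar}\label{sec:ghost}

\myp{Normalization:} Since $Q$ ignores positive scalings, from now on we divide $x,b,\alpha,\sigma$ by $\Lambda$ and keep their names. The numbers $\rho,\Lambda,\kappa,\varepsilon$ keep their original values. With $a_k=|b_k|$,
\[
\|a\|^2+\alpha^2+\sigma^2=1,\qquad\kappa^2=1-a_1^2,\qquad\varepsilon/\Lambda=K/M+\sqrt{\sigma K/M}.
\]

\myp{The torus model:} For $\theta\in\mathbb T^K$, put
\[
F(\theta)=\sum_ka_ke^{\im\theta_k},\qquad U=\sum_ka_k\cos\theta_k+\alpha\Re\xi+\sigma\Re w .
\]
Then $(\Phi x)_t=F(\theta(t))$, where $\theta_k(t)=\arg b_k+2\pi n_kt/N$. We write $\E,\P$ when $\theta$ is uniform on $\mathbb T^K$, and $\E_t$ when $\theta=\theta(t)$ with $t$ uniform in $\Z_N$. Both also average over $\xi$ and $w$. The next estimates are proved in Appendix~\ref{app:small}.

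\begin{Propn}\label{prop:small}
Let $W$ be the sum of some of the $K+2$ terms of $U$, and let $\varsigma^2$ be the sum of the squares of their amplitudes.
\begin{itemize}
\item[(a)] $|W|\le L\varsigma$ outside a negligible event.
\item[(b)] If $\varsigma>0$, then $\P(|W|\le s\varsigma)\le CL(s+N^{-2})$ for all $s>0$.
\item[(c)] If $A>0$, $\bar\varsigma^2=\varsigma^2+A^2$ and $|u|\le\bar\varsigma/6$, then $\P(|W+u|\le A/2)\ge cA/\bar\varsigma$.
\end{itemize}
\end{Propn}

Either $a_1\ge\frac12$ or $\kappa\ge\frac12$. Hence (a) gives, outside a negligible event,
\begin{equation}\label{eq:axis}
|\cos\theta_1|\le2(|U|+L\kappa).
\end{equation}

\myp{Spectrum of the signs:} For $r\in\Z^K$, define
\[
c_r=\E\big[Q(F+\alpha\xi+\sigma w)e^{-\im\scp r\theta}\big],\qquad
\tilde c_r=\tfrac\pi2\E\big[\sign(U)e^{-\im\scp r\theta}\big],\qquad p_k=c_{e_k}.
\]
The indices $k$ with $r_k\ne0$ are the \emph{parents} of $r$. The number $\tilde c_r$ is real and even in each $r_k$ separately. Shifting all the $\theta_k$ by $\pi$, and changing the signs of $\xi$ and $w$, shows that it vanishes unless $\sum_kr_k$ is odd. The imaginary channel is a copy of the real one shifted by $\pi/2$. Therefore
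\begin{equation}\label{eq:mod4}
c_r=\tilde c_r\ \text{ if }\textstyle\sum_kr_k\equiv1\pmod 4,\qquad c_r=0\ \text{ otherwise}.
\end{equation}

Let $U_k=U-a_k\cos\theta_k$. Given $U_k$, we have $U\ge0$ on an arc $|\theta_k|\le\psi_k$, where $\psi_k\in[0,\pi]$ and $\cos\psi_k$ is $-U_k/a_k$ clipped to $[-1,1]$. Integrating first in $\theta_k$ gives, for each parent $k$ of $r$,
\begin{equation}\label{eq:arc}
\tilde c_r=\E\Big[\frac{\sin r_k\psi_k}{r_k}\prod_{j\ne k}\cos r_j\theta_j\Big],\qquad p_k=\E\sin\psi_k .
\end{equation}
Since $|\sin r_k\psi|\le|r_k|\sin\psi$, and $\sin\psi_k=0$ when $|U|>2a_k$,
\begin{equation}\label{eq:basic}
|\tilde c_r|\le p_k,\qquad|\tilde c_r|\le1/|r_k|,\qquad p_k\le CL(a_k+N^{-2}).
\end{equation}

For $k\ge2$, an \emph{image} of $k$ is a vector $r=\chi e_k+qe_1$ with $\chi=\pm1$, $q\ne0$ and $\chi+q\equiv1\pmod4$. Then $q$ is even and $e^{\im q\pi/2}=\chi$, so that
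\begin{equation}\label{eq:image}
|\chi e^{\pm\im q\theta_1}-1|\le2|q||\cos\theta_1|,\qquad|e^{\pm\im q\theta_1}-1|\le2|q||\sin\theta_1|.
\end{equation}

\begin{Propn}\label{prop:gap}
We have $p_k\ge ca_k$ for all $k$. Let $c_r\ne0$, let $k$ be a parent of $r$, and assume $r\ne e_k$. If $r=\chi e_k+qe_1$ is an image of $k$ with $\chi c_r>0$, then
\[
p_k-|c_r|\ge ca_k\min\{1,q^2\kappa^2\}.
\]
In every other case, $p_k-|c_r|\ge ca_k$.
\end{Propn}

\begin{proof}
For $j\ne k$, let $\kappa_j=(1-a_j^2)^{1/2}$ and $I_j=\{\theta_j:|\theta_j-\frac\pi2|\le\kappa_j/6\}$. On the event $E_k=\{|U_k|\le a_k/2\}$ we have $\sin\psi_k\ge\sqrt3/2$. Given $\theta_j\in I_j$, this event has probability at least $ca_k/\kappa_j$, by Prop.~\ref{prop:small}(c). Hence, for every function $\Gamma\ge0$,
\begin{equation}\label{eq:window}
\E[\one_{E_k}\Gamma(\theta_j)]\ge ca_k\,\frac1{|I_j|}\int_{I_j}\Gamma .
\end{equation}
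Taking $\Gamma=1$ gives $p_k\ge ca_k$. If $|r_k|\ge2$, then \eqref{eq:arc} gives $p_k-|c_r|\ge\frac{\sqrt3-1}2\P(E_k)\ge ca_k$.

Let $|r_k|=1$. As $c_{-e_k}=0$, there is another parent $j$, and \eqref{eq:arc} and \eqref{eq:window} give
\[
p_k-|c_r|\ge\E\big[\sin\psi_k(1-|\cos r_j\theta_j|)\big]\ge\tfrac12\E\big[\sin\psi_k\sin^2r_j\theta_j\big]\ge ca_k\min\{1,r_j^2\kappa_j^2\}.
\]
If we can choose $j\ne1$, then $\kappa_j^2\ge\frac12$ and we are done. Otherwise $r$ is an image of $k$, and $\kappa_1=\kappa$. It remains to consider $\chi c_r<0$. Then $p_k-|c_r|=\E[\sin\psi_k(1+\chi\cos q\theta_1)]$. The function $1+\chi\cos q\theta_1=1+\cos q(\theta_1-\frac\pi2)$ has mean at least $\frac34$ on $I_1$, so \eqref{eq:window} concludes.
\end{proof}

\myp{From the torus to the range bins:} Put $D=N^\gamma$. Let $\cl H$ consist of the following functions of $\theta$: the mean output $\E_{\xi,w}Q(F+\alpha\xi+\sigma w)$, the functions $\P_{\xi,w}(|U|\le s)$ for the powers of two $s\in[1/D,2D]$, and their analogues for the imaginary channel. Let $\cl R\subset\Z^K$ be the smallest symmetric set that contains
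\begin{itemize}
\item all $r$ with at most five nonzero entries and $\|r\|_\infty\le D^4$;
\item all $r$ whose Fourier coefficient satisfies $|\hat H(r)|\ge D^{-30}$ for some $H\in\cl H$.
\end{itemize}
This set does not depend on $\mathbf n$. We call $r\in\cl R$ a \emph{label} of the bin $\scp r{\mathbf n}\in\Z_N$. The next result is proved in Appendix~\ref{app:transfer}.

\begin{Propn}\label{prop:transfer}
If $\gamma$ is small enough and $K,\Lambda\le D$, then with probability at least $1-D^{-2}$ over $\mathbf n$:
\begin{itemize}
\item[(a)] no nonzero $r\in\cl R+\cl R+\cl R$ has $\scp r{\mathbf n}=0$; in particular, labels are unique;
\item[(b)] for all $H\in\cl H$ and $n\in\Z_N$, the number $\E_t[H\bar\Phi_{tn}]$ is within $D^{-10}$ of $e^{\im\scp r{\arg b}}\hat H(r)$ if $n$ has the label $r$, and within $D^{-10}$ of $0$ if $n$ has no label.
\end{itemize}
\end{Propn}

Finally, the amplitudes can be recovered stably from the heights $p=(p_k)$, as shown in Appendix~\ref{app:inv}.

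\begin{Propn}\label{prop:inv}
There is a polynomial-time procedure which, given $\alpha,\sigma$ and the nonzero entries of $\hat p\in\mathbb R_+^K$, returns $\hat a\ge0$ supported in $\operatorname{supp}\hat p$, with $\|\hat a\|\le\|a\|$, and has the following property. If $\|\hat p-p\|\le\delta$ and $\delta\ge1/N$, then $\|\hat a-a\|\le CL^2\delta$.
\end{Propn}

\section{Target Localization by Sieved Back Projection}\label{sec:alg}

If $L^{32}\varepsilon\ge1$, the decoder returns $0$, and Thm.~\ref{thm:up} holds as soon as the ranges are distinct. Assume $L^{32}\varepsilon<1$, so that $\Lambda\le M$ and $M\ge L^{32}$. Let
\[
\tau_*=L^{32}\big(\sqrt K/M+\sqrt{\sigma/M}\big)=L^{32}\varepsilon/(\Lambda\sqrt K).
\]
The decoder runs one round at each level $\tau=2^i\tau_*,\dots,2\tau_*,\tau_*$, starting from the level with $1\le\sqrt K\tau<2$. There are at most $L/2$ rounds, and each uses a fresh batch of $M_0=\lceil M/L\rceil$ samples. Starting from $g=0$, a round updates $g\in\mathbb C^N$ in three steps.

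\myp{1. Back projection:} With $P(t,\xi)=Q((\Phi g)_t+\alpha\xi)$, compute
\[
\hat y_n=\E_t\big[P(t,\xi)\bar\Phi_{tn}\big]+\frac1{M_0}\sum_{m\in\rm batch}\big(z_m-P(t_m,\xi_m)\big)\bar\Phi_{t_mn},\qquad n\in\Z_N.
\]

\myp{2. Sieve:} Call $n$ a \emph{vertex} if $\max\{|\hat y_n|,|\hat y_{-n}|\}\ge3\tau$, and a \emph{candidate} if $|\hat y_n|\ge L^2\tau$. Start from $S=\emptyset$. Two vertices are adjacent if their difference is $j\nu+j'\nu'$, with $\nu,\nu'$ in the current set $S$ and integers $|j|,|j'|\le2M^2$. Examine the candidates by decreasing $|\hat y_n|$. Add $n$ to $S$ unless a path joins $n$ to $-n$.

\myp{3. Amplitudes:} Apply Prop.~\ref{prop:inv} to $(|\hat y_n|)_{n\in S}$. Set $g_n=\hat a_n\hat y_n/|\hat y_n|$ on $S$, and $g_n=0$ elsewhere.

\medskip
After the last round, the decoder returns $S$, the phases $\arg\hat y_n$, and $g$ (that is, $\hat x=\Lambda g$ in the original units). All steps take polynomial time.

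\myp{Analysis:} Fix ranges that satisfy Prop.~\ref{prop:transfer}. At level $\tau$, write
\[
\eta=\sqrt K\tau,\qquad\bar\eta=\eta+\sigma,\qquad\bar\kappa=\eta+\kappa,\qquad\text{so that}\quad 1/M\le\tau\le\bar\eta\le\bar\kappa .
\]
Define the truncated residual and its weighted size by
\[
R=\big(Q((\Phi x)_t+\alpha\xi+\sigma w)-P(t,\xi)\big)\one_{|w|\le L},\qquad
\Delta=|\Re R||\cos\theta_1|+|\Im R||\sin\theta_1|.
\]
We say that $g$ is \emph{$\tau$-good} if
\begin{equation}\label{eq:good}
\E_t|R|^2\le L^{29}\bar\eta,\qquad\E_t\Delta^2\le L^{29}\bar\eta\bar\kappa^2,\qquad\sup\Delta\le L^{29}\sqrt K\bar\kappa .
\end{equation}
This holds trivially in the first round, where $\eta\ge1$. For $r\in\cl R$, put $Y_r=e^{-\im\scp r{\arg b}}\hat y_{\scp r{\mathbf n}}$. We also use the isometries $\iota_1(u)=u$ and $\iota_{-1}(u)=-\bar u$ of $\mathbb C$.

\begin{Lem}\label{lem:noise}
If the input of the round is $\tau$-good, then with probability at least $1-1/N$ over the batch:
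\begin{itemize}
\item[(a)] $|Y_r-c_r|\le\tau$ for all $r\in\cl R$, and $|\hat y_n|\le\tau$ at every bin without a label;
\item[(b)] $|\iota_\chi(Y_r-c_r)-(Y_{e_k}-p_k)|\le\tau|q|\bar\kappa$ for every image $r=\chi e_k+qe_1$ with $|q|\le M$.
\end{itemize}
\end{Lem}

\begin{proof}
Whatever $g$ is, the mean of $\hat y_n$ is the Fourier coefficient of the mean output. By Prop.~\ref{prop:transfer}(b), the biases in (a) and (b) are thus at most $2D^{-10}$. Truncating at $|w|\le L$ affects the batch only on a negligible event, and changes the means by $O(e^{-L^2})$.

In (a), the random part is an average of independent copies of $R\bar\Phi_{tn}$, up to a fixed phase. In (b), it is an average of copies of
\[
\iota_\chi\big(Re^{-\im\scp r\theta}\big)-Re^{-\im\theta_k}
=e^{-\im\theta_k}\big[(\chi e^{-\im\chi q\theta_1}-1)\Re R+\im(e^{-\im\chi q\theta_1}-1)\Im R\big].
\]
By \eqref{eq:image}, this has modulus at most $2|q|\Delta$. Bernstein's inequality, \eqref{eq:good} and a union bound show that the deviations in (a) are at most
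\[
C\big(\sqrt{L^{31}\bar\eta/M}+L^{31}\sqrt K/M\big),
\]
and that those in (b) are at most $|q|\bar\kappa$ times this number. Since $\tau\ge\tau_*$, this number is at most $\tau/2$.
\end{proof}

\begin{Lem}\label{lem:sieve}
On the event of Lemma~\ref{lem:noise}, $S=\{\scp{r^k}{\mathbf n}:k\in\cl K\}$ for some $\cl K\subset[K]$, and $p_k\le2L^2\tau$ for $k\notin\cl K$. Each $r^k=\chi_ke_k+q_ke_1$ is either $e_k$ (with $\chi_k=1$, $q_k=0$) or an image of $k$, and
\begin{equation}\label{eq:pick}
|q_k|\le M,\qquad|\iota_{\chi_k}(Y_{r^k})-p_k|\le3\tau,\qquad a_k|q_k|\kappa^2\le C\tau\bar\kappa .
\end{equation}
\end{Lem}

\begin{proof}
Every vertex has a label, and we identify the two. By \eqref{eq:mod4}, every $r$ with $|\tilde c_r|\ge4\tau$ is a vertex. A candidate $r$ has $|c_r|\ge(L^2-1)\tau$. By \eqref{eq:basic}, it satisfies $\|r\|_\infty\le M$, and each of its parents has $p_k\ge(L^2-1)\tau$ and $a_k\ge cL\tau$.

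We prove by induction along the sieve that $S$ has the stated form with \eqref{eq:pick}, and that $1\in\cl K$ once an image has been accepted. We first claim that \emph{the next candidate $r$ is rejected if and only if all its parents lie in the current set $\cl K$.}

By Prop.~\ref{prop:transfer}(a), the relation that defines an edge also holds between the labels in $\Z^K$. A coordinate outside $\cl K$ is therefore constant along any path, so it vanishes if $r$ is joined to $-r$. Conversely, suppose that all parents lie in $\cl K$, and change the signs of the coordinates of $r$ one at a time. This preserves $\tilde c_r$, so all intermediate vectors are vertices. Each step is an edge, because
\[
2r_ke_k=2\chi_kr_k\,r^k-2\chi_kr_kq_k\,e_1,
\]
and $e_1=r^1$ has been accepted if $q_k\ne0$. This proves the claim. In particular, $k\in\cl K$ once $e_k$ has been examined.

Now let $r$ be accepted, and let $k\notin\cl K$ be a parent. If $r=e_k$, the induction step is complete. Otherwise $e_k$ has not been examined, so $|Y_r|\ge|Y_{e_k}|$, and the gap $d=p_k-|c_r|$ is at most $2\tau$. Since $a_k\ge cL\tau$, Prop.~\ref{prop:gap} forces $r=\chi e_k+qe_1$ to be an image of $k$, with $\chi c_r>0$ and $d\ge ca_kq^2\kappa^2$. This reasoning applies to every parent outside $\cl K$, and the index $1$ has no images. Hence $1\in\cl K$.

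Lemma~\ref{lem:noise}(a) gives $|\iota_\chi(Y_r)-p_k|\le3\tau$. Since $Y_{e_k}$ is within $\tau$ of the real number $p_k\ge10\tau$, we have $|Y_{e_k}-d|\le|Y_{e_k}|-d/2$. Lemma~\ref{lem:noise}(b) then yields
\[
|Y_{e_k}|\le|Y_r|\le|Y_{e_k}-d|+\tau|q|\bar\kappa\le|Y_{e_k}|-d/2+\tau|q|\bar\kappa .
\]
Thus $ca_kq^2\kappa^2\le2\tau|q|\bar\kappa$, which completes the induction. At the end, $k\notin\cl K$ implies that $e_k$ is not a candidate, whence $p_k\le2L^2\tau$.
\end{proof}

The sieve may thus take an image for a target. The next lemma shows that these mistakes do not harm the following round. Define $v_k=\hat a_k\,\iota_{\chi_k}(Y_{r^k})/|Y_{r^k}|$ for $k\in\cl K$. For $k\notin\cl K$, set $v_k=0$, $\chi_k=1$ and $q_k=0$. By Lemma~\ref{lem:sieve}, Step 3 uses heights with $\|\hat p-p\|\le2L^2\eta$, and the phase factor in $v_k$ is within $C\tau/p_k\le C\tau/a_k$ of $1$. Prop.~\ref{prop:inv} therefore gives
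\begin{equation}\label{eq:va}
\|v-a\|\le CL^4\eta .
\end{equation}

\begin{Lem}\label{lem:good}
On the event of Lemma~\ref{lem:noise}, the output of the round is $(\tau/2)$-good.
\end{Lem}

\begin{proof}
It suffices to prove \eqref{eq:good} at level $\tau$ with $CL^{28}$ in place of $L^{29}$. The output satisfies $(\Phi g)_t=G(\theta(t))$, where $G=\sum_k\iota_{\chi_k}(v_k)e^{\im(\chi_k\theta_k+q_k\theta_1)}$. Hence
\[
V:=\Re(G-F)=\Re\sum_kh_k(\theta_1)e^{\im\theta_k},\qquad h_k(\theta_1)=v_k\chi_ke^{\im\chi_kq_k\theta_1}-a_k .
\]
We treat the real channel. The imaginary one is identical, with $v_ke^{\im\chi_kq_k\theta_1}-a_k$ in place of $h_k$ and $\sin\theta_1$ in place of $\cos\theta_1$.

By \eqref{eq:image}, $|h_k|\le|v_k-a_k|+2a_k\min\{1,|q_k\cos\theta_1|\}$. The last terms have $\ell_2$-norm at most $2\kappa$. If $\eta\le\kappa$, then \eqref{eq:pick} also bounds this norm by $C\eta|\cos\theta_1|/\kappa$. In all cases,
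\begin{equation}\label{eq:h}
\|h\|\le CL^4\min\big\{\bar\kappa,\ \eta(1+|\cos\theta_1|/\bar\kappa)\big\}.
\end{equation}

If $\Re R\ne0$, then $|w|\le L$ and $|U|\le|V|+\sigma L$. We then have $|V|\le\sqrt K\|h\|$ and $|U-a_1\cos\theta_1|\le CL\sqrt K\kappa$. As in \eqref{eq:axis}, it follows that $|\cos\theta_1|\le CL^4\sqrt K\bar\kappa$. This is the third bound in \eqref{eq:good}.

For the other two, let $s_0\in[\bar\eta,2\bar\eta)$ be a power of two. Summing over the powers of two in $(s_0,2D]$, we have pointwise
\begin{equation}\label{eq:dyadic}
\one_{\Re R\ne0}\le\one_{|U|\le s_0}+C\sum_ss^{-4}(V^4+\sigma^4L^4)\one_{|U|\le s}.
\end{equation}
The trigonometric polynomials $V^4$ and $V^4\cos^2\theta_1$ have all their frequencies in $\cl R$, and their coefficients have $\ell_1$-norm at most $16K^2$. By Prop.~\ref{prop:transfer}(b), we may replace $\E_t$ by $\E$ on the right of \eqref{eq:dyadic}, with or without the weight $\cos^2\theta_1$. The cost is at most $CLD^{-4}\le\min\{\bar\eta,\bar\eta\bar\kappa^2\}$. This step is valid for all such polynomials at once, so it does not matter that $G$ depends on $\mathbf n$.

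On the torus, Hoeffding's inequality given $\theta_1$ shows that $|V|\le2L\|h\|$ outside a negligible event. By \eqref{eq:axis} and \eqref{eq:h}, outside a negligible event $|U|\le s$ implies
\[
|\cos\theta_1|\le2L(s+\bar\kappa),\qquad|V|+\sigma L\le CL^6\beta_s,\qquad\text{where }\beta_s=\min\{\bar\kappa,\bar\eta(1+s/\bar\kappa)\}.
\]
Negligible events contribute less than $D^{-4}$, since all integrands are at most $D^C$. For $s\ge\bar\eta$,
\[
s^{-3}\beta_s^4(s+\bar\kappa)^2\le C\bar\eta\bar\kappa^2 .
\]
Indeed, $\beta_s\le2\bar\eta$ if $s\le\bar\kappa$, and $\beta_s^4\le2\bar\eta s\bar\kappa^2$ otherwise. Since $\P(|U|\le s)\le CLs$, each term of \eqref{eq:dyadic} has mean at most $CL^{25}\bar\eta$, and at most $CL^{27}\bar\eta\bar\kappa^2$ with the weight $\cos^2\theta_1$. There are at most $CL$ terms.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:up}]
By induction, Lemmas~\ref{lem:noise}--\ref{lem:good} apply to every round, with probability at least $1-D^{-2}-L/N\ge1-N^{-\gamma}$. Consider the last round, where $\eta=L^{32}\varepsilon/\Lambda$. Let $B=\{k:q_k\ne0\}$ be the set of misplaced targets. Then
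\[
\|g-x\|\le2\|v-a\|+2\|a_B\|.
\]
As $1\notin B$, we have $\|a_B\|\le\rho/\Lambda\le\kappa$. If $\eta>\kappa$, this is at most $\eta/\kappa$. If $\eta\le\kappa$, then \eqref{eq:pick} gives $a_k\le C\tau_*/\kappa$ on $B$, so $\|a_B\|\le C\eta/\kappa$. Using \eqref{eq:va} and multiplying by $\Lambda$ proves the error bound.

If $\rho\ge L^{40}\varepsilon$, then $\eta\le\kappa$. A target above the stated threshold has $a_k\ge L^8\tau_*/\kappa$, so it lies in $\cl K\setminus B$. By \eqref{eq:pick}, its phase error is at most $C\tau_*/a_k$.
\end{proof}

\section{A Limit for All Localization Methods}\label{sec:lower}

\begin{proof}[Proof of Thm.~\ref{thm:low}]
In the normalized units, let $\mu=L^{-11}\min\{\rho,\varepsilon/\kappa\}/\Lambda\le\kappa$, and choose
\[
a_1=\sqrt{1-\rho^2}/\Lambda,\qquad a_2=\sqrt{\rho^2/\Lambda^2-\mu^2},\qquad a_k=\mu/\sqrt{K-2}\quad(k\ge3).
\]
Draw a base scene with these moduli and with uniform ranges and phases. Draw independent fair bits $\omega_3,\dots,\omega_K$. The true scene is obtained by replacing, whenever $\omega_k=1$,
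\[
(n_k,b_k)\quad\text{by}\quad(2n_1-n_k,\,-\bar b_kb_1^2/|b_1|^2).
\]
It has the same law as the base scene. Give the decoder the side information $\cl S$ made of the base scene, the times and the dithering. Given $\omega$ and $\cl S$, the $2M$ observed bits are independent. The mutual information $I(\omega;z\,|\,\cl S)$ is therefore at most the sum of the informations carried by the single bits.

Consider a bit of the real channel; the imaginary channel is the same, with $\sin\theta_1$ for $\cos\theta_1$. At any fixed time, the phases $\theta$ of the base scene are uniform on $\mathbb T^K$. The bit is $\sign(U^0+V+\sigma\Re w)$, where
\[
U^0=\Re(F+\alpha\xi),\qquad V=-2\cos\theta_1\sum_{k\ge3}\omega_ka_k\cos(\theta_k-\theta_1).
\]
Outside a negligible event, $|w|\le L$, $|V|\le2L\mu|\cos\theta_1|$, and \eqref{eq:axis} holds for $U^0$. Put $u=\kappa\mu$ and $s=16L^2u+L\sigma$. The event $E=\{|U^0|\le s\}$ is determined by $\cl S$.

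Suppose that the bit differs from $\sign U^0$. Outside the negligible event, we get successively $|U^0|\le|V|+L\sigma\le3L\kappa$, then $|\cos\theta_1|\le8L\kappa$, and then $|U^0|\le s$. By concavity of the binary entropy, the complement of $E$ thus contributes at most $N^{-2}$ to the information.

On $E$, the information is at most $\min\{1,\E_\omega V^2/\sigma^2\}$, read as $1$ if $\sigma=0$. This follows from data processing and the formula for the divergence between two Gaussians. On $E$, outside a negligible event determined by $\cl S$, we have $|\cos\theta_1|\le CL^2\kappa$ and $|\sum_{k\ge3}a_k\cos(\theta_k-\theta_1)|\le L\mu$. These give $\E_\omega V^2\le CL^6u^2$. Moreover, $\P(E)\le CL(s+N^{-2})$, by Prop.~\ref{prop:small}(b) if $\sigma\le\frac12$ and trivially otherwise. One bit therefore carries at most
\[
CL^9(u+\sigma)\min\{1,u^2/\sigma^2\}+CLN^{-2}\le CL^9\min\{u,u^2/\sigma\}+CLN^{-2}.
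\]
Since $u\le L^{-11}(K/M+\sqrt{\sigma K/M})$, the last minimum is at most $2L^{-11}K/M$. Hence $I(\omega;z\,|\,\cl S)\le CK/L^2$.

Guess $\omega_k$ by comparing $|\hat x|$ at $n_k$ and at $2n_1-n_k$. The bits $\omega_k$ are independent, so Fano's inequality shows that the expected fraction of wrong guesses is at least $0.45$. This fraction is thus at least $\frac1{10}$ with probability at least $0.38$. The bins $n_1,n_2,n_k,2n_1-n_k$ ($k\geq3$) are all distinct except with probability $CK^2/N\le0.04$. When they are distinct, each wrong guess adds at least $a_k^2/2$ to the squared error. With probability at least $\frac13$, the error in the original units is therefore at least $\Lambda\mu/\sqrt{20}$.
\end{proof}

For $K=2$ and $\alpha=\sigma=0$, the same computation applies to the second target, with $\mu=\kappa=\rho$. If $\rho^2M\le L^{-11}$, every decoder then confuses this target with its image with probability close to $\frac12$. If $\rho^2M\ge L^{41}$ and $M\le N^\gamma$, Thm.~\ref{thm:up} locates it exactly.

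\section{Conclusion}

The optimal error of a 1-bit radar has two factors. The first, $\varepsilon$, is the cost of quantization and noise. The second, $1/\kappa$, is the cost of telling weak targets from their images. It depends only on the share of the total power that does not come from the strongest target. Dithering helps by raising this share, and stops helping once the share is of order one.

These results are asymptotic. The exponent $\gamma$ is small, the logarithmic factors are not optimized, and the ranges are random and lie on the grid. Some upper limit on $M$ is unavoidable when $\alpha=\sigma=0$, since there are then only $N$ distinct observations. Whether the same law holds up to $M\approx N$ remains open.

\appendix

\section{Proof of Prop.~\ref{prop:small}}\label{app:small}

Part (a) is the usual sub-Gaussian tail bound. For the others, note that each of $\cos\theta_k$, $\Re\xi$ and $\Re w$ is distributed as $\Re Z$, for a rotation-invariant sub-Gaussian complex variable with $\E|Z|^2=1$ and $\E|Z|^4\le2$. For $\Re\xi$, take the planar projection of a uniform point on a sphere of radius $\sqrt{3/2}$ in $\mathbb R^3$. Hence $W$ has the law of $B\cos\Theta$, with $\Theta$ uniform and independent of $B\ge0$, $\E B^2=\varsigma^2$ and $\E B^4\le2\varsigma^4$.

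\emph{(c)} The case $\varsigma=0$ is trivial. Otherwise, the Paley--Zygmund and Markov inequalities give $\P(\varsigma/2<B\le4\varsigma)\ge7/32$. So $W$ has density at least $c/\varsigma$ on $[-\varsigma/2,\varsigma/2]$. If $\varsigma\ge A$, this interval contains $[-u-A/4,-u+A/4]$. If $\varsigma<A$, then $|u|\le A/4$ and $\P(|W|\le A/4)\ge c$.

\emph{(b)} If $W$ includes a dithering or noise term of amplitude at least $\varsigma/2$, its density is at most $C/\varsigma$. Otherwise, condition on the moduli $|Z|$ of these terms. After rescaling, it remains to bound $\P(|W|\le s)$ for $W=\sum_lA_l\cos\theta_l$ with $\sum_lA_l^2=1$ and $s\le\frac18$.

The Bessel function satisfies $|J_0(y)|\le(1+cy^2)^{-1/4}$. If the terms split into two groups, each with $\sum A_l^2\ge\frac1{16}$, the characteristic function of $W$ is therefore at most $C/(1+|y|)$ in modulus. Esseen's inequality $\P(|W|\le s)\le Cs\int_0^{1/s}|\E e^{\im yW}|\,dy$ \cite{TV} then gives the bound $Cs\ln(e/s)\le CL(s+N^{-2})$. Such a splitting exists if $A=\max_lA_l<\frac12$.

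If $A\ge\frac12$, condition on the modulus $B'$ of the complex sum of the other terms, so that $W=A\cos\theta+B'\cos\theta'$. If $B'\ge\frac14$, the previous bound applies. If $B'<\frac14$, then $|W|\le s$ forces $|\cos\theta|\le\frac34$, where $\cos\theta$ has a bounded density. \qed

\section{Proof of Prop.~\ref{prop:transfer}}\label{app:transfer}

Up to an additive constant, each $H\in\cl H$ is a mixture, of bounded total mass, of indicators of half-lines evaluated at $\Re F$ or $\Im F$. It is therefore bounded, and of bounded variation in each variable. So $\sum_r|\hat H(r)|^2\le C$ and $|\hat H(r)|\le C/\|r\|_\infty$. It follows that $|\cl R|\le D^C$, and that $\|r\|_\infty\le D^C$ on $\cl R$. A nonzero $r$ has $\scp r{\mathbf n}=0$ with probability at most $\|r\|_\infty/N$. Hence (a) fails with probability at most $D^C/N$.

For (b), we use the Gowers $U^2$-norm \cite{TV}. Let $H^\flat=H-\sum_{r\in\cl R}\hat H(r)e^{\im\scp r\theta}$ and $f(t)=H^\flat(\theta(t))$. Given (a), it suffices to prove $\max_n|\hat f(n)|\le D^{-10}$. We have
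\begin{equation}\label{eq:U2}
\sum_n|\hat f(n)|^4=\frac1{N^3}\sum_{t,t',t''}f(t)\,\overline{f(t+t')}\ \overline{f(t+t'')}\,f(t+t'+t'').
\end{equation}
Call $(t,t',t'')$ regular if it satisfies no nontrivial linear relation modulo $N$ with integer coefficients bounded by $N^{1/5}$. All but a fraction $CN^{-1/5}$ of the triples are regular. For a regular triple, the points $\frac{2\pi}Nn_k(t,t',t'')\in\mathbb T^3$, $k\in[K]$, are independent. Their law agrees with the uniform law on trigonometric polynomials of degree at most $N^{1/5}$. By Jackson's approximation theorem and Kantorovich duality, they can be coupled with independent uniform points, each at mean distance at most $CN^{-1/5}$.

Under this coupling, each of the four arguments of $H^\flat$ in \eqref{eq:U2} is within $\ell_1$-distance $N^{-1/10}$ of its uniform counterpart, except with probability $CKN^{-1/10}$. Such a displacement changes a half-line indicator only if $\Re F$ or $\Im F$ is within $N^{-1/10}$ of the endpoint. By the arcsine law of $a_1\cos\theta_1$, and since $a_1\ge D^{-3/2}$, this has probability at most $CDN^{-1/20}$. The polynomial $H-H^\flat$ has its supremum and its Lipschitz constant bounded by $D^C$.

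For uniform points, the product in \eqref{eq:U2} has mean $\sum_{r\notin\cl R}|\hat H(r)|^4\le CD^{-60}$. The mean of \eqref{eq:U2} over $\mathbf n$ is thus at most $CD^{-60}+D^CN^{-1/20}$, which is $O(D^{-60})$ if $\gamma$ is small. Markov's inequality at level $D^{-40}$ and a union bound over the $O(L)$ functions of $\cl H$ finish the proof. \qed

\section{Proof of Prop.~\ref{prop:inv}}\label{app:inv}

If $\hat p=0$, return $0$; this is correct because $\|a\|\le C\|p\|$. Otherwise, let $a_0=(\alpha^2+\sigma^2)^{1/2}$, so that $a^+=(a_0,a)$ is a unit vector and $\|a\|$ is known. As in Appendix~\ref{app:small}, write $\alpha\Re\xi+\sigma\Re w$ as $a_0\Re Z_0$ with $Z_0$ rotation-invariant (Gaussian, say, if $a_0=0$). Put $Z_k=e^{\im\theta_k}$ for $k\ge1$. For $v\in\mathbb R^{K+1}$, define
\[
G_v=\sum_{k=0}^Kv_kZ_k,\qquad\cl N(v)=\E|G_v|=\tfrac\pi2\E|\Re G_v| .
\]
This is a norm, with $\|v\|/\sqrt2\le\cl N(v)\le\|v\|$. By Jensen's inequality, it does not increase when a coordinate is set to zero. Its gradient at $a^+$ is $p^+=(p_0,p)$, for some $p_0\in[0,1]$. Let $\cl B(v)=\cl N(v)-\scp{p^+}v$, so that $\cl B(a^+)=0$.

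\myp{Growth of $\cl B$:} Let $v\ge0$ be a unit vector, and put $X=\Im(G_v\overline{G_{a^+}})$. Orthogonality gives
\[
\E X^2=\tfrac12\sum_{j<k}(v_ja_k-v_ka_j)^2=\tfrac12\big(1-\scp v{a^+}^2\big)\ge\tfrac14\|v-a^+\|^2 .
\]
If $\phi$ is the angle between $G_v$ and $G_{a^+}$, then $\cl B(v)=\E[|G_v|(1-\cos\phi)]$. Use $1-\cos\phi\ge\frac12\sin^2\phi$, the Cauchy--Schwarz inequality, the bound $|X|\le|G_{v-a^+}||G_{a^+}|$ and sub-Gaussian moment bounds. We obtain
\begin{equation}\label{eq:growth}
\cl B(v)\ge\frac12\E\frac{X^2}{|G_v||G_{a^+}|^2}\ge\frac{(\E X^2)^2}{2\,\E[X^2|G_v||G_{a^+}|^2]}\ge c\|v-a^+\|^2 .
\end{equation}
In the other direction, put $V=\Re G_{v-a^+}$. If $\|v-a^+\|\le C\delta$, then $|V|\le CL\delta$ outside a negligible event, and Prop.~\ref{prop:small}(b) gives
\begin{equation}\label{eq:smooth}
\cl B(v)\le\pi\,\E\big[|V|\one_{|U|\le|V|}\big]\le CL^3\delta^2 .
\end{equation}

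\myp{The procedure:} For each guess $\hat p_0\in\{0,\frac1N,\dots,1\}$, set $\hat p^+=(\hat p_0,\hat p)$ and maximize $\scp{\hat p^+}v/\cl N(v)$ over unit vectors $v\ge0$. The maximum is attained on the support of $\hat p^+$, to which we restrict the search. Delete the coordinate $v_0$ and rescale the rest to norm $\|a\|$ (if the rest is zero, use any nonnegative direction on $\operatorname{supp}\hat p$). Among the $N+1$ resulting vectors $u$, return one that minimizes $\Psi(u)=\cl N(a_0,u)-\scp{\hat p}u$.

For the best guess, $\|\hat p^+-p^+\|\le2\delta$. Comparing the maximizer $v$ with $a^+$ gives
\[
\frac{\cl B(v)}{\cl N(v)}\le\Big\langle\hat p^+-p^+,\ \frac v{\cl N(v)}-\frac{a^+}{\cl N(a^+)}\Big\rangle\le C\delta\|v-a^+\|.
\]
By \eqref{eq:growth}, $\|v-a^+\|\le C\delta$, so the corresponding $u$ is within $C\delta$ of $a$. For every $u$ in the list,
\[
\Psi(u)-\Psi(a)=\cl B(a_0,u)-\scp{\hat p-p}{u-a}.
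\]
By \eqref{eq:smooth}, the minimum of this quantity is at most $CL^3\delta^2$. By \eqref{eq:growth}, the returned vector satisfies $c\|\hat a-a\|^2\le\delta\|\hat a-a\|+CL^3\delta^2$, which gives the claim.

Each maximization amounts to maximizing a linear function over the unit ball of $\cl N$. This norm is computable from the one-dimensional integral $\cl N(v)=\int_0^\infty(1-\E e^{\im y\Re G_v})\,y^{-2}dy$, whose integrand is explicit. An accuracy $N^{-2}$ in all objective values leaves the above bounds unchanged, and the ellipsoid method reaches it in polynomial time. \qed

\end{document}
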